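# Variance Reduction for Matrix Games without Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the speedup that variance reduction gives for the game $\min_x\max_y y^\top Ax$ depends on random sampling. For a normalized $m\times n$ matrix $A$, we compute an $\epsilon$-approximate saddle point deterministically in time
$$\widetilde O\Big(\mathrm{nnz}(A)\,\epsilon^{-2/3}+\sqrt{\mathrm{nnz}(A)(m+n)}\,\epsilon^{-1}\Big).$$
This improves on mirror-prox by a factor of $\min\{\epsilon^{-1/3},\sqrt{\mathrm{nnz}(A)/(m+n)}\}$. It matches the randomized runtime of Carmon, Jin, Sidford and Tian when $\epsilon\le((m+n)/\mathrm{nnz}(A))^{3/2}$. In the query model of their method this threshold is sharp: a deterministic algorithm needs $\widetilde\Omega(\epsilon^{-2/3})$ matrix-vector products even if it may also read any $\mathrm{poly}(1/\epsilon)$ rows and columns. Both results cover zero-sum games and hard-margin SVM. The algorithm combines proximal steps that penalize new coordinatewise maxima with a hierarchy of low-rank models of $A$.

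## 1 Introduction

Bilinear games
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}y^\top Ax,\qquad A\in\mathbb R^{m\times n},$$
are a standard example of the power of randomization. We consider two kinds. In $\ell_1$-$\ell_1$ games both domains are simplices and $|A_{ij}|\le1$. In $\ell_2$-$\ell_1$ games $\mathcal X$ is the Euclidean unit ball, $\mathcal Y$ is a simplex, and the rows of $A$ have norm at most 1. We write $d=m+n$ and assume $\mathrm{nnz}(A)\ge d$.

Sampling finds an $\epsilon$-approximate saddle point in time $\widetilde O(d/\epsilon^2)$ [7, 10]. By contrast, Grigoriadis and Khachiyan [10] showed that a deterministic algorithm for square $\ell_1$-$\ell_1$ games must read a constant fraction of the entries.

Carmon, Jin, Sidford and Tian [3] showed that sampling also helps at high accuracy. Their variance-reduced method makes two kinds of queries. A *product* returns $(A^\top y,Ax)$ for chosen vectors $x,y$, and a *line query* returns one row or column of $A$. For any $\alpha\in[\epsilon,1]$, the method uses
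$$\widetilde O\Big(\frac\alpha\epsilon\Big)\text{ products},\qquad \widetilde O\Big(\frac1{\alpha\epsilon}\Big)\text{ line queries},\qquad \widetilde O\Big(\frac d{\alpha\epsilon}\Big)\text{ additional time}.\tag{1}$$
The best choice of $\alpha$ gives the runtime
$$\widetilde O\Big(\mathrm{nnz}(A)+\sqrt{\mathrm{nnz}(A)\,d}\;\epsilon^{-1}\Big).\tag{2}$$

Every product involves the whole matrix, so the argument of [10] does not explain why this method should need random bits. We therefore ask: *for which $\alpha$ can a deterministic algorithm attain (1)?* We prove that, up to logarithmic factors, the answer is exactly $\alpha\ge\epsilon^{1/3}$.

### 1.1 Our approach

The method of [3] solves $\widetilde O(\alpha/\epsilon)$ proximal subproblems. Each costs $O(1)$ products and $\widetilde O(d/\alpha^2)$ further time. We keep this budget and replace the samples by low-rank models.

Scale the simplex coordinates of $A$ by the square roots of weights $b$ with $\|b\|_1=\widetilde O(1)$. The scaled matrix has Frobenius norm $\widetilde O(1)$, so it has a rank-$k$ approximation with spectral error $\widetilde O(k^{-1/2})$. Such a model has the same cost and error as a batch of $k$ samples. Karmarkar, O'Carroll and Sidford [12, 13] learn models of this kind from the directions in which they fail. To reach the time bound in (1), we must keep the models useful as the iterates move, and we must solve the subproblems cheaply.

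Our first contribution is an outer loop that needs only one growing weight vector. Let $c$ be the coordinatewise maximum of the past iterates. We add a penalty with gradient $\max\{0,\log(w_i/c_i)\}$ to each proximal step. These gradients telescope, so they add only $O(\log d)$ regret. The same regret inequality shows that $\|c\|_1=O(\log d)$ throughout the run.

Our second contribution is a deterministic inner loop with cost $\widetilde O(d/\alpha^2)$. Running mirror-prox on one model of rank $\alpha^{-2}$ would cost $d/\alpha^3$, and the leading term of the runtime would be $\mathrm{nnz}(A)^{2/3}d^{1/3}/\epsilon$. We instead recurse through coarser and coarser models. Multiplying the regularization by $\gamma$ takes $\widetilde O(\gamma)$ recursive calls but divides the rank by $\gamma^2$. For polylogarithmic $\gamma$, each level then costs about as much as a few applications of the finest model.

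Our third contribution is a matching lower bound. An adversary keeps two continuations of the matrix, one favoring each player, both consistent with all products so far. When the algorithm reads a row or column, the adversary commits a small block of strategies to the continuation in which their owner loses.

### 1.2 Method complexity compared with prior art

For $\alpha\ge\epsilon^{1/3}$ our algorithm attains (1) with no randomness and no line queries (Theorem 1). Taking $\alpha=\max\{\epsilon^{1/3},\sqrt{d/\mathrm{nnz}(A)}\}$ gives the runtime
$$\widetilde O\Big(\mathrm{nnz}(A)\,\epsilon^{-2/3}+\sqrt{\mathrm{nnz}(A)\,d}\;\epsilon^{-1}\Big).\tag{3}$$

**Comparison with deterministic methods.** Mirror-prox and dual extrapolation [16, 17] take time $\widetilde O(\mathrm{nnz}(A)/\epsilon)$. The deterministic interior point method of [2] takes time about $d^\omega$, where $\omega\approx2.37$ is the current matrix multiplication exponent. For example, let $m=n$, $\mathrm{nnz}(A)=n^{3/2}$ and $\epsilon=n^{-3/4}$. These two bounds are then $n^{2.25}$ and $n^{2.37}$, while (2) and (3) are both $\widetilde O(n^2)$.

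The deterministic method of [13] uses $\widetilde O(\epsilon^{-2/3})$ products, and its authors leave runtime improvements open. At $\alpha=\epsilon^{1/3}$ we obtain the same number of products with $\widetilde O(d\epsilon^{-4/3})$ additional time.

**Comparison with variance reduction.** The bounds (2) and (3) agree when $\epsilon\le(d/\mathrm{nnz}(A))^{3/2}$. This range is mainly of interest for sparse matrices, since for dense square matrices interior point methods are faster there. Our method needs only products, so it also applies to implicit matrices whose rows are expensive to extract. In that case $\mathrm{nnz}(A)$ in (3) is replaced by the cost of a product.

**Comparison with lower bounds.** Algorithms that use only products need $\widetilde\Omega(\epsilon^{-2/3})$ of them, whether they are deterministic [14] or randomized [19]. These bounds do not separate the two classes. By (1), line queries let a randomized algorithm reduce the number of products to $\widetilde O(1)$. Theorem 2 shows that a deterministic algorithm still needs $\widetilde\Omega(\epsilon^{-2/3})$.

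Theorem 2 is a query bound. It does not exclude a deterministic algorithm that reads all of $A$ and attains the runtime (2) by other means. We leave that question open for $\epsilon\gg(d/\mathrm{nnz}(A))^{3/2}$.

### 1.3 Related work

Our algorithm is closest to [12, 13], and we take two ideas from them. The first is the "smooth until proven guilty" model update with its Frobenius potential. The second is to adapt the proximal step size so that each subproblem is multiplicatively stable. The paper [13] reuses one model across subproblems by means of a prox multi-point method. We use the running-maximum penalty for this purpose, and we add the hierarchy of models.

That hierarchy is a constrained, nonsymmetric analogue of recursive preconditioning [18]. It resembles in particular the randomized low-rank chains of Dereziński and Sidford [9]. Evaluating different parts of an operator at different rates is known as sliding [15]. Running maxima appear in shifting-regret bounds [6], and monotone weights in width reduction [8].

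Our lower bound uses a chain of orthogonal vectors built by a resisting oracle, as in [14]. It passes from linear systems to games as in [19]. The new ingredient is the treatment of line queries.

Jin, Karmarkar, Sidford and Wang [11] reduce the number of samples in variance reduction by reusing them, but their algorithms remain randomized. Other randomized methods improve on (2) for numerically sparse or very rectangular matrices [4, 5]. We do not derandomize those improvements.

### 1.4 Paper outline

Section 2 fixes notation. Section 3.1 reduces the game to a sequence of proximal queries, and Section 3.2 answers these queries deterministically. Section 4 derives the runtime, and Section 5 proves the lower bound. The appendix contains two routine calculations.

## 2 Notation

**Problem setup.** Let $m,n\ge2$ and $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$. The gradient mapping is $g(x,y)=(A^\top y,-Ax)$. We write $g(z)=Jz$, where $J$ is skew-symmetric. For $z,u\in\mathcal Z$ we have $\|g(u)\|_\infty\le1$ and $\langle g(z),z-u\rangle=\langle g(u),z\rangle$. The duality gap is
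$$\mathrm{Gap}(z)=\max_{u\in\mathcal Z}\langle g(u),z\rangle,$$
which is 1-Lipschitz in $\|\cdot\|_1$.

**Domain components.** Let $\mathcal I\subseteq[d]$ be the set of simplex coordinates. It consists of two blocks in the $\ell_1$-$\ell_1$ setup and one block in the $\ell_2$-$\ell_1$ setup. Inequalities and maxima between vectors are coordinatewise and refer only to $\mathcal I$. The point $z^0$ is uniform on each simplex and zero on the ball.

**Divergences.** Define
$$V_z(w)=\sum_{i\in\mathcal I}\Big(w_i\log\frac{w_i}{z_i}-w_i+z_i\Big)+\frac12\sum_{i\notin\mathcal I}(w_i-z_i)^2,$$
$$H(z,w)^2=\sum_{i\in\mathcal I}(\sqrt{w_i}-\sqrt{z_i})^2+\frac12\sum_{i\notin\mathcal I}(w_i-z_i)^2.$$
The function $H$ is a metric. For $u\in\mathcal Z$ we have $V_{z^0}(u)\le\Theta:=\log(mn)$. Appendix A proves the following standard facts; for the last one, compare [1].

**Lemma 1.** *For $z,w\in\mathcal Z$,*
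$$\|g(z)-g(w)\|_\infty\le2H(z,w)\qquad\text{and}\qquad H(z,w)^2\le\min\{V_z(w),\|z-w\|_1\}.$$
*If $z\ge\delta/d$, then $V_z(w)\le(2+\log(d/\delta))H(z,w)^2$.*

**Computation.** Arithmetic, comparisons, square roots and logarithms of real numbers have unit cost. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters. We write $\log^+t=\max\{0,\log t\}$.

## 3 Deterministic primal-dual framework

Throughout this section we fix $\alpha,\epsilon\in(0,1]$.

### 3.1 The proximal point method with an envelope

For $z\in\mathcal Z$ and $c\in\mathbb R^{\mathcal I}$ with $0<z\le c$, define the convex regularizer
$$\psi(w)=V_z(w)+\sum_{i\in\mathcal I}\int_0^{w_i}\log^+\frac s{c_i}\,ds.$$
Since $c\ge z$, we have $V_z\le\psi\le2V_z$. For $i\in\mathcal I$, the $i$th partial derivative of $\psi$ is $f_i(w_i)$, where
$$f_i(s)=\log(s/z_i)+\log^+(s/c_i).$$
Note that $f_i(z_i)=0$, and that $\log t\le f_i(ts)-f_i(s)\le2\log t$ for $t\ge1$.

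Let $\mathrm{Prox}^\tau_{z,c}$ be the point $w\in\mathcal Z$ satisfying
$$\langle\tau g(w)+\nabla\psi(w),\,w-u\rangle\le0\qquad\text{for all }u\in\mathcal Z.\tag{4}$$
It is the unique saddle point of a strictly convex-concave function, and its simplex coordinates are positive. Hence $f_i(w_i)+\tau g(w)_i$ is constant on each simplex block.

Our oracle computes this point when it is given an upper bound $b$ on it. We call $b$ an *envelope*.

**Definition 1.** A *query* is a tuple $(z,c,\tau,b)$ with $z,c$ as above, $\tau\in[1,1/\alpha]$ and $b\in\mathbb R^{\mathcal I}$. A sequence of queries is *$W$-valid* if each query satisfies:

1. $b\ge\max\{z,\mathrm{Prox}^\tau_{z,c},1/d\}$;
2. $\|b\|_1\le W$;
3. each coordinate of $b$ is unchanged or at least doubled since the previous query.

A *$(W,\xi)$-oracle* returns $\hat w\in\mathcal Z$ with $\|\hat w-\mathrm{Prox}^\tau_{z,c}\|_2\le\xi$, provided the queries so far are $W$-valid.

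We find envelopes by increasing $\tau$ slowly. Set
$$K=\Big\lceil\frac{720\,\Theta}{\alpha^2}+\frac{10\,\alpha\Theta}\epsilon\Big\rceil,\qquad\delta=\frac\epsilon{11K},\qquad\Lambda=2+\log\frac d\delta,$$
$$\kappa=\frac1{8\Lambda},\qquad N=1+\Big\lceil\frac{\log(1/\alpha)}{\log(1+\kappa)}\Big\rceil.$$

**Lemma 2.** *Let $\delta/d\le z\le c$ and $\tau<\tau'$. Write $w=\mathrm{Prox}^\tau_{z,c}$ and $w'=\mathrm{Prox}^{\tau'}_{z,c}$.*

*(a) If $\tau=1$, then $w\le18z$.*

*(b) $\psi(w)\le\psi(w')$.*

*(c) If $H(w,z)\le\alpha/4$ and $\tau'\le\min\{(1+\kappa)\tau,1/\alpha\}$, then $w'\le18w$.*

*Proof.* (a) Each simplex block has a coordinate with $w_i\le z_i$, and there $f_i(w_i)\le0$. Since $\|g(w)\|_\infty\le1$, we get $f_i(w_i)\le2$ throughout the block. Thus $w\le e^2z$.

(b) The penalty is convex, so (4) implies
$$\langle g(w),w-u\rangle\le\tau^{-1}\big(\psi(u)-\psi(w)-V_w(u)\big).$$
Take $u=w'$, and add the corresponding inequality for $w'$ with $u=w$. The left sides cancel by skew-symmetry. This gives
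$$V_w(w')\le(1-\tau/\tau')\big(\psi(w')-\psi(w)\big),\tag{5}$$
which proves (b).

(c) By (5) and Lemma 1,
$$H(w,w')^2\le\kappa\psi(w')\le2\kappa\Lambda H(w',z)^2=\tfrac14H(w',z)^2.$$
The triangle inequality now gives $H(w,w')\le H(w,z)\le\alpha/4$. Therefore $\tau'\|g(w)-g(w')\|_\infty\le1/2$.

Fix a simplex block. Subtract $\tau'/\tau$ times the optimality condition for $w$ from the one for $w'$. For some constant $\mu$,
$$f_i(w'_i)-f_i(w_i)=\mu+(\tau'/\tau-1)f_i(w_i)+e_i,\qquad|e_i|\le\tfrac12.\tag{6}$$

The coordinates with $w_i\ge z_i/2$ carry at least half of the mass of $w$, so one of them has $w'_i\le2w_i$. At that coordinate the left side of (6) is at most $\log4$, and the middle term on the right is at least $-1/4$. Hence $\mu\le\log4+3/4$.

At every coordinate $f_i(w_i)\le2\Lambda$, so the middle term is at most $1/4$. The left side of (6) is therefore at most $\log4+3/2$. It follows that $w'_i\le4e^{3/2}w_i\le18w_i$. ∎

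> **Algorithm 1: OuterLoop$(\mathcal O)$**
>
> Set $c^0\leftarrow z^0$ and $b\leftarrow0$ on $\mathcal I$. For $k=1,\dots,K$:
>
> 1. Set $\hat w\leftarrow z^{k-1}$.
> 2. For $j=0,\dots,N-1$:
>    - Set $\tau\leftarrow\min\{(1+\kappa)^j,1/\alpha\}$.
>    - For each $i\in\mathcal I$ with $b_i<18(\hat w_i+1/d)$, set $b_i\leftarrow36(\hat w_i+1/d)$.
>    - Set $\hat w\leftarrow\mathcal O(z^{k-1},c^{k-1},\tau,b)$.
>    - If $H(\hat w,z^{k-1})>\alpha/6$, go to step 3.
> 3. Set $\tau_k\leftarrow\tau$ and $\hat w^k\leftarrow\hat w$.
> 4. Set $z^k\leftarrow(1-\delta)\hat w+\delta z^0$ and $c^k\leftarrow\max\{c^{k-1},\hat w+\delta z^0\}$.
>
> Return $\bar z=\sum_k\tau_k\hat w^k\big/\sum_k\tau_k$.

**Proposition 1.** *Let $W=900N\Theta$ and let $\mathcal O$ be a $(W,\delta/d)$-oracle. Then the queries of Algorithm 1 are $W$-valid, and $\mathrm{Gap}(\bar z)\le\epsilon$.*

*Proof.* By construction $\delta/d\le z^k\le c^k$. If $\hat w$ is a correct answer to a query with exact solution $w$, then
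$$\|\hat w-w\|_\infty\le\delta/d,\qquad\|\hat w-w\|_1\le\delta,\qquad H(\hat w,w)\le\sqrt\delta\le\alpha/12.\tag{7}$$

**Regret bound.** Suppose all answers in the first $K'\le K$ iterations are correct. Let $w^k$ be the exact solution of the last query in iteration $k$. Put $\lambda^k_i=\log^+(w^k_i/c^{k-1}_i)$ on $\mathcal I$, and $\lambda^k_i=0$ elsewhere. By (4) and the three-point identity, for every $u\in\mathcal Z$,
$$\tau_k\langle g(w^k),w^k-u\rangle\le V_{z^{k-1}}(u)-V_{w^k}(u)-V_{z^{k-1}}(w^k)+\langle\lambda^k,u\rangle-\langle\lambda^k,w^k\rangle.$$
We use three estimates.

- We have $V_{z^k}(u)\le V_{w^k}(u)+6\delta$. On a simplex block $z^k\ge(1-\delta)w^k$, which costs at most $2\delta$. On the ball the two points are within $2\delta$, which costs at most $4\delta$.
- Since $c^k\ge w^k$, we have $\lambda^k_i\le\log(c^k_i/c^{k-1}_i)$. As $c^k\le1+\delta$, telescoping gives $\sum_k\langle\lambda^k,u\rangle\le\Theta+2\delta$.
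- Since $s\log(s/t)\ge s-t$, we have $\|c^k\|_1-\|c^{k-1}\|_1\le\langle\lambda^k,w^k\rangle+3\delta$.

Summing over $k$ and using $\|c^0\|_1\le2$, we obtain
$$\sum_{k\le K'}\tau_k\langle g(u),w^k\rangle+\sum_{k\le K'}V_{z^{k-1}}(w^k)+\|c^{K'}\|_1\le2\Theta+2+11K\delta\le5\Theta.\tag{8}$$
If $u$ is an exact saddle point, the first sum is nonnegative. Hence
$$\sum_{k\le K'}V_{z^{k-1}}(w^k)+\|c^{K'}\|_1\le5\Theta.\tag{9}$$

**Validity.** We use induction on the queries. Consider a query in iteration $K'+1$, and assume that all earlier queries were valid and hence answered correctly. Property 3 is immediate from the update of $b$.

By (7), each earlier query in the current iteration has its exact solution within $H$-distance $\alpha/6+\alpha/12=\alpha/4$ of $z^{K'}$. Property 1 therefore follows from Lemma 2(a) if $j=0$, and from Lemma 2(c) and (7) if $j>0$.

For property 2, let $w$ be the exact solution of an earlier query with center $z$. Then
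$$w_i\le2z_i+2(\sqrt{w_i}-\sqrt{z_i})^2,\qquad z\le c^{K'}.$$
If that query belongs to an iteration $k\le K'$, Lemma 2(b) gives $H(w,z)^2\le\psi(w)\le2V_{z^{k-1}}(w^k)$. If it belongs to the current iteration, $H(w,z)^2\le1$.

Let $\bar w$ be the coordinatewise maximum of all these solutions and of $z^0,\dots,z^{K'}$. Each iteration makes at most $N$ queries, so (9) gives
$$\sum_{i\in\mathcal I}\bar w_i\le2\|c^{K'}\|_1+4N\sum_{k\le K'}V_{z^{k-1}}(w^k)+2N\le20N\Theta+2N.$$
Since $b\le36(\bar w+2/d)$, we conclude that $\|b\|_1\le900N\Theta$.

**Duality gap.** If $\tau_k<1/\alpha$, then iteration $k$ left step 2 early. By (7) and Lemma 1, $V_{z^{k-1}}(w^k)\ge\alpha^2/144$. By (9), at most $720\Theta/\alpha^2$ iterations do this. The choice of $K$ then gives $\sum_k\tau_k\ge10\Theta/\epsilon$.

By (8), the weighted average of the $w^k$ has gap at most $\epsilon/2$. By (7), replacing $w^k$ with $\hat w^k$ adds at most $\delta$. ∎

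### 3.2 Implementation of the oracle

**Proposition 2.** *For $W\ge1$ and $\xi\in(0,1/2]$, there is a deterministic $(W,\xi)$-oracle that accesses $A$ only through products. It answers any $W$-valid sequence of $q$ queries with*
$$\widetilde O\Big(q+\frac{W^2}{\alpha^2}\Big)\text{ products}\qquad\text{and}\qquad\widetilde O\Big(\Big(q+\frac{W^2}{\alpha^2}\Big)\frac{dW^2}{\alpha^2}\Big)\text{ additional time}.$$

We describe the oracle and prove two lemmas before proving the proposition. In this subsection $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

**Change of variables.** Given a query, let $\Sigma$ be the diagonal matrix with entries $\sqrt{b_i}$ on $\mathcal I$ and 1 elsewhere. Put $G=\Sigma J\Sigma$, and define
$$\phi(v)=\begin{cases}\tau^{-1}\psi(\Sigma v)-\frac\alpha2\|v\|^2&\text{if }\Sigma v\in\mathcal Z\text{ and }\Sigma v\le b,\\ \infty&\text{otherwise.}\end{cases}$$
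The function $\phi$ is convex, because $\tau^{-1}\ge\alpha$ and $f_i$ has slope at least $1/b_i$ on $(0,b_i]$. Its domain lies in the ball of radius $\sqrt2$, because $w_i^2/b_i\le w_i$ whenever $0\le w_i\le b_i$.

By (4) and property 1 of Definition 1, the point $v^\star=\Sigma^{-1}\mathrm{Prox}^\tau_{z,c}$ satisfies
$$0\in(G+\alpha I)v^\star+\partial\phi(v^\star).$$
It suffices to find $v$ within distance $\zeta=\xi/\sqrt W$ of $v^\star$. The oracle then returns the Euclidean projection of $\Sigma v$ onto $\mathcal Z$.

**Parameters.** Let $F=2W$. For an integer $\gamma\ge2$, define
$$\alpha_\ell=\alpha\gamma^\ell,\qquad h=\min\{\ell\ge1:\alpha_{\ell-1}\ge4F\},$$
$$Q=13\gamma^2F/\alpha,\qquad T=1+\big\lceil2\gamma\log(Q^h/\zeta)\big\rceil.$$
We choose the least $\gamma$ for which $T\le\gamma^2$. Since $2\le h\le2+\log_2(4F/\alpha)$, this $\gamma$ is $O(\log^2(F/(\alpha\zeta)))$.

**Models.** The oracle maintains skew-symmetric matrices $G_1,\dots,G_{h-1}$, which are initially zero and persist between queries. Each is stored as a list of terms $uv^\top-vu^\top$. We also write $G_0=G$ and $G_h=0$.

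Let $R_\ell(p)$ be the unique $v$ with
$$p\in(G_\ell+\alpha_\ell I)v+\partial\phi(v).$$
The operator $G_\ell+\partial\phi$ is maximal monotone, so $R_\ell$ is well defined and $1/\alpha_\ell$-Lipschitz. Our target is $v^\star=R_0(0)$. Define
$$E_\ell=(G_{\ell+1}+\alpha_{\ell+1}I)-(G_\ell+\alpha_\ell I).$$
Directly from the definitions,
$$v'=R_{\ell+1}(p+E_\ell v)\quad\Longrightarrow\quad v'=R_\ell\big(p+E_\ell(v-v')\big).\tag{10}$$
We can therefore compute $R_\ell(p)$ by finding a fixed point of the map on the left.

> **Algorithm 2: InnerLoop$(\ell,p)$**
>
> If $\ell=h$, return a point within $\zeta Q^{-h}$ of $R_h(p)$. This takes $\widetilde O(d)$ time (Appendix B).
>
> Otherwise set $v_0\leftarrow0$. For $t=1,\dots,T$:
>
> 1. Set $v_t\leftarrow$ InnerLoop$(\ell+1,\;p+E_\ell v_{t-1})$ and $\Delta_t\leftarrow v_t-v_{t-1}$.
> 2. If $\|(G_\ell-G_{\ell+1})\Delta_t\|>\frac{\alpha_\ell}2\|\Delta_t\|$, abort the entire recursion and report $(\ell,\Delta_t/\|\Delta_t\|)$.
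>
> Return $v_T$.

The oracle calls InnerLoop$(0,0)$ until a call finishes without aborting. The models change in two situations.

- **After an abort with report $(\ell,v)$.** Compute $Gv$. By the triangle inequality, for some $j\in\{\ell,\ell+1\}$ the vector $u=(G-G_j)v$ has norm greater than $\alpha_\ell/4$. Add $uv^\top-vu^\top$ to $G_j$.
- **When a query increases $b_i$.** Set coordinate $i$ of every stored vector to zero. This zeroes row $i$ and column $i$ of every model.

**Lemma 3.** *On a $W$-valid sequence of queries, $\|G-G_j\|_{\rm F}\le F$ for all $j$ at all times. Every abort updates a model with $1\le j<h$, and model $j$ is updated at most $8F^2/\alpha_{j-1}^2$ times.*

*Proof.* Fix $j\ge1$ and let $\Phi=\|G-G_j\|_{\rm F}^2$. Regard $b$ as zero before the first query. Every nonzero entry of $J$ has an index in $\mathcal I$, so initially $G=0$ and $\Phi=0$.

Raise the coordinates of $b$ one at a time. In both setups, row $i\in\mathcal I$ of $G$ has squared norm at most $b_iW$. Raising $b_i$ affects only row and column $i$ of $G-G_j$, and afterwards these agree with those of $G$. So $\Phi$ grows by at most $2b_iW$, where $b_i$ is the new value.

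By property 3, the successive values of $b_i$ sum to at most twice the last one. The total growth of $\Phi$ is therefore at most $4W^2=F^2$.

Now consider an update of $G_j$. The matrix $G-G_j$ is skew-symmetric, so $u\perp v$. For $X=uv^\top-vu^\top$ we have
$$\langle G-G_j,X\rangle=\|X\|_{\rm F}^2=2\|u\|^2.$$
The update thus decreases $\Phi$ by $2\|u\|^2\ge\alpha_{j-1}^2/8$. This proves both bounds.

Finally, $j=0$ is impossible because $G_0=G$. The case $j=h$ would require $\|Gv\|>\alpha_{h-1}/4\ge F$, which contradicts $\|G-G_h\|_{\rm F}\le F$. ∎

**Lemma 4.** *On a $W$-valid sequence of queries, if* InnerLoop$(\ell,p)$ *does not abort, its output is within $\zeta Q^{-\ell}$ of $R_\ell(p)$.*

*Proof.* We use downward induction on $\ell$. The case $\ell=h$ holds by construction. For $\ell<h$, let $\zeta'=\zeta Q^{-\ell-1}$.

Since the test in step 2 never triggers, $\|E_\ell\Delta_t\|\le(\alpha_{\ell+1}-\alpha_\ell/2)\|\Delta_t\|$. The Lipschitz bound on $R_{\ell+1}$ and the induction hypothesis give
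$$\|\Delta_{t+1}\|\le\Big(1-\frac1{2\gamma}\Big)\|\Delta_t\|+2\zeta'.$$
As $\|\Delta_1\|\le2$, the choice of $T$ gives $\|\Delta_T\|\le2\zeta'+4\gamma\zeta'\le5\gamma\zeta'$.

Let $v'=R_{\ell+1}(p+E_\ell v_{T-1})$. Then $\|v_T-v'\|\le\zeta'$ and $\|v_{T-1}-v'\|\le6\gamma\zeta'$. Lemma 3 gives $\|E_\ell\|\le\alpha_{\ell+1}+2F$. By (10) and the Lipschitz bound on $R_\ell$,
$$\|v_T-R_\ell(p)\|\le\zeta'+6\gamma\zeta'\,(\gamma+2F/\alpha)\le Q\zeta'.\qquad∎$$

*Proof of Proposition 2.* Lemma 4 shows that the answers are correct. By Lemma 3 there are $O(F^2/\alpha^2)$ aborts in total. Hence InnerLoop$(0,0)$ is called $q+O(F^2/\alpha^2)$ times. We bound the cost of one call.

Level 0, together with a possible model update, uses $O(T)=\widetilde O(1)$ products and $O(TdF^2/\alpha^2)$ additional time.

At a level $1\le\ell<h$, the total number of iterations is at most
$$T^{\ell+1}\le\gamma^{2\ell+2}=\gamma^4\alpha_{\ell-1}^2/\alpha^2.$$
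Each iteration applies $G_\ell$ and $G_{\ell+1}$ a constant number of times, and makes one base-case call if $\ell=h-1$. By Lemma 3 and the bound $\alpha_{\ell-1}<4F$, this takes time $\widetilde O(dF^2/\alpha_{\ell-1}^2)$. Each level therefore costs $\widetilde O(dF^2/\alpha^2)$, and there are $\widetilde O(1)$ levels.

Zeroing coordinates of the stored vectors and projecting onto $\mathcal Z$ take $\widetilde O(dF^2/\alpha^2)$ time per query. ∎

## 4 Application to bilinear saddle point problems

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $\alpha\in[\epsilon^{1/3},1]$. In both the $\ell_1$-$\ell_1$ and the $\ell_2$-$\ell_1$ setup, a deterministic algorithm finds $\bar z\in\mathcal Z$ with $\mathrm{Gap}(\bar z)\le\epsilon$ using*
$$\widetilde O(\alpha/\epsilon)\text{ products},\qquad\text{no line queries},\qquad\widetilde O\big(d/(\alpha\epsilon)\big)\text{ additional time}.$$
*If a product takes time $\mathcal T\ge d$, a suitable choice of $\alpha$ gives total runtime*
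$$\widetilde O\Big(\mathcal T\epsilon^{-2/3}+\sqrt{\mathcal Td}\;\epsilon^{-1}\Big).$$

*Proof.* Run Algorithm 1 with the oracle of Proposition 2. Proposition 1 bounds the gap and gives $W=\widetilde O(1)$. There are at most $KN=\widetilde O(\alpha/\epsilon+\alpha^{-2})$ queries, and $\alpha^{-2}\le\alpha/\epsilon$ by assumption. Proposition 2 now gives the first claim.

For the second claim, take $\alpha=\max\{\epsilon^{1/3},\sqrt{d/\mathcal T}\}$. Then $d/\alpha^2\le\mathcal T$, so the runtime is $\widetilde O(\mathcal T\alpha/\epsilon)$. ∎

Taking $\mathcal T=O(\mathrm{nnz}(A))$ proves (3).

## 5 A matching lower bound

The following theorem allows adaptive queries, products with arbitrary real vectors, and unlimited computation.

**Theorem 2.** *There is an absolute constant $c_\star>0$ with the following property. Let $P\ge1$ and $S\ge0$ be integers, and let $m,n\ge40P(S+1)$. In either setup, consider a deterministic algorithm that makes at most $P$ products and $S$ line queries. On some $m\times n$ instance, its output has gap at least*
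$$\frac{c_\star}{P^{3/2}\sqrt{\log(2P(S+1))}}.$$

*Proof.* If $(x,y)$ has gap at most $\epsilon$, then $y^\top Ax$ is within $\epsilon$ of the value of the game. It therefore suffices to treat algorithms that estimate the value with $p=P+1$ products. We cut the algorithm off if it exceeds its budget, and we pad it so that it makes exactly $p$ products. Set
$$r=4p+2,\qquad B=2(S+1),\qquad D=Br,$$
$$\beta=(2p+4)^{-1/2},\qquad\Gamma=1+\sqrt{(4p+4)\log(4D^2)}.$$

**From linear systems to games.** Let $u_0\in[-1,1]^D$, and let $M\in\mathbb R^{D\times D}$ have entries of magnitude at most $\Gamma-1$. Put
$$\widehat M=\big[\,M-\beta u_0\mathbf 1^\top,\;-M-\beta u_0\mathbf 1^\top\big].$$
The $\ell_1$-$\ell_1$ game that stacks $\widehat M/\Gamma$ on top of $-\widehat M/\Gamma$ has value
$$\Gamma^{-1}\min_{\|x\|_1\le1}\|Mx-\beta u_0\|_\infty.$$
The $\ell_2$-$\ell_1$ game with matrix $\widehat M^\top/(\Gamma\sqrt D)$ has value
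$$-(\Gamma\sqrt D)^{-1}\min_{\|x\|_1\le1}\|Mx-\beta u_0\|_2.$$
Both games are normalized, and their dimensions are at most $2D\le40P(S+1)$. We extend them to size $m\times n$ by duplicating simplex strategies and adding zero columns on the ball side. This preserves the value.

Given $u_0$, each product or line query to the game can be answered by one query of the same kind to $M$. We now describe an adversary for $M$.

**The chain.** Partition the rows and the columns of $M$ into $B$ blocks of size $r$. The adversary chooses vectors in $[-1,1]^D$ in the order
$$u_0,\;v_0,\;u_1,\;v_1,\;\dots,\;v_p,\;u_{p+1}.$$
It chooses $u_0,v_0,u_1$ at the start. It chooses $v_t$ and $u_{t+1}$ on receiving the $t$th product query $(x_t,y_t)$. We require the following *on each block separately*:

- every chosen vector has squared norm $r/2$;
- $v_t$ is orthogonal to $v_0,\dots,v_{t-1}$ and to $x_1,\dots,x_t$;
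- $u_{t+1}$ is orthogonal to $u_0,\dots,u_t$ and to $y_1,\dots,y_t$.

Such vectors exist. On a block, a new vector faces at most $2p+1=r/2$ homogeneous linear constraints. A vertex of the corresponding section of $[-1,1]^r$ has at least $r/2$ entries equal to $\pm1$, and we scale it down. We then multiply each whole vector by a sign, which we specify below.

With $v_{-1}=0$, define
$$M_t^-=\sum_{s=0}^tu_s(v_s-v_{s-1})^\top,\qquad M_t^+=M_t^--u_{t+1}v_t^\top=\sum_{s=0}^t(u_s-u_{s+1})v_s^\top.$$

**The adversary.** A *cell* is the intersection of a row block and a column block. All cells are initially open. Suppose a line query arrives after exactly $t$ products.

- For a row, the adversary fixes every open cell in its row block to agree with $M_t^-$.
- For a column, the adversary fixes every open cell in its column block to agree with $M_t^+$.

It then returns the requested line. It answers the $t$th product as if all open cells agreed with $M_t^-$. At the end, let $M^-$ and $M^+$ be the matrices obtained by filling the open cells from $M_p^-$ and $M_p^+$, respectively.

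Both matrices are consistent with every answer. This is clear for line queries. A cell that is open at the $t$th product is eventually filled from some $M^\pm_{t'}$ with $t'\ge t$. The difference $M^\pm_{t'}-M_t^-$ is a sum of terms $\pm u_sv_{s'}^\top$ with $s\ge t+1$ and $s'\ge t$. On each cell, such a term annihilates both $x_t$ and $y_t$.

**Bounding the entries.** Choose the signs independently and uniformly. In the sequence
$$0,\;M_0^-,\;M_0^+,\;M_1^-,\;\dots,\;M_p^+,$$
each step adds an outer product involving the newest vector. Up to its sign, that vector is determined by the earlier signs. Each entry is therefore a martingale with $2p+2$ increments of magnitude at most 1.

By the maximal Azuma inequality, a given entry ever exceeds $\Gamma-1$ in magnitude with probability at most $1/(2D^2)$. Some choice of signs thus keeps all entries of all $M_t^\pm$, and hence of $M^\pm$, within $\Gamma-1$. We fix such a choice.

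**Separating the values.** Some column block $C$ received no line query. Every cell of $M^-$ in that block comes from some $M_t^-$. Let $x$ equal $(2\beta/r)\sum_{s=0}^pv_s$ on $C$ and zero elsewhere. Then $\langle v_s,x\rangle=\beta$ for $0\le s\le p$, so $M_t^-x=\beta u_0$ for every $t$. Hence
$$M^-x=\beta u_0,\qquad\|x\|_1\le\sqrt r\,\|x\|_2=\beta\sqrt{2p+2}\le1.$$
Both games built from $M^-$ have value zero.

At least $B/2$ row blocks received no line query. Let $R$ be one of them. Every cell of $M^+$ in that block comes from some $M_t^+$. Let $y$ equal $\sum_{s=0}^{p+1}u_s$ on $R$ and zero elsewhere. Then $\langle y,u_s\rangle=r/2$ for all $s$, so $y^\top M^+=0$. Also $\|y\|_2^2=(p+2)r/2$. By Cauchy–Schwarz, for every $x$,
$$\big\|(M^+x-\beta u_0)_R\big\|_2^2\ge\frac{(\beta r/2)^2}{(p+2)r/2}=\beta^4r.$$
Summing over these blocks gives
$$\|M^+x-\beta u_0\|_\infty\ge D^{-1/2}\|M^+x-\beta u_0\|_2\ge\beta^2/\sqrt2.$$

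In either setup, the values for $M^-$ and $M^+$ therefore differ by at least $\beta^2/(\sqrt2\,\Gamma)$. The algorithm returns the same estimate on both. On one of them its error is at least $\beta^2/(2\sqrt2\,\Gamma)$, which has the claimed order. ∎

Theorems 1 and 2 together answer the question of Section 1.

**Corollary 1.** *Fix $a\in[0,1]$ and let $\alpha=\epsilon^a$. In either setup, a deterministic algorithm can attain (1) for all $m,n,\epsilon$ if and only if $a\le1/3$.*

*Proof.* Theorem 1 covers $a\le1/3$. For $a>1/3$, take $m=n=\lceil\epsilon^{-3}\rceil$ and let $\epsilon\to0$. An algorithm attaining (1) has budgets $P=\widetilde O(\epsilon^{a-1})$ and $S=\widetilde O(\epsilon^{-a-1})$. Thus $P(S+1)=\widetilde O(\epsilon^{-2})$, and Theorem 2 applies. It gives an instance with gap $\widetilde\Omega(\epsilon^{3(1-a)/2})$, which exceeds $\epsilon$ when $\epsilon$ is small. ∎

# Appendix

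## A Standard results: proof of Lemma 1

On a simplex block, Cauchy–Schwarz gives $\|z-w\|_1\le2\|\sqrt z-\sqrt w\|_2$. On the ball, $\|z-w\|_2\le\sqrt2\,H(z,w)$. The bound on $g(z)-g(w)$ then follows from the normalization of $A$. The inequality $H(z,w)^2\le\|z-w\|_1$ holds coordinate by coordinate.

Ball coordinates contribute equally to $V$ and $H^2$. For a simplex coordinate, put $t=\sqrt{w_i/z_i}$. The remaining claims follow from
$$(t-1)^2\le2t^2\log t-t^2+1\le(2+2\log^+t)(t-1)^2.$$
The left inequality follows from $\log t\ge1-1/t$.

For the right inequality with $t\le1$, substitute $\log t\le-(1-t)-(1-t)^2/2$. For $t\ge1$, the bound $\log t\le(t-1/t)/2$ shows that the right side exceeds the middle expression by
$$3t^2-4t+1-2(2t-1)\log t\ge(t-1)^3/t\ge0.\qquad∎$$

## B The base case of Algorithm 2

Since $G_h=0$, the point $R_h(p)$ minimizes $\phi(v)+\frac{\alpha_h}2\|v\|_2^2-\langle p,v\rangle$. This problem separates over the blocks of $\mathcal Z$. On the ball it is a Euclidean projection.

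On a simplex block, use the variables $w=\Sigma v$. The objective is a sum of convex functions of $w_i\in[0,b_i]$, with derivatives
$$\chi_i(s)=\frac{f_i(s)}\tau+\frac{(\alpha_h-\alpha)s}{b_i}-\frac{p_i}{\sqrt{b_i}}.$$
Each $\chi_i$ tends to $-\infty$ at zero and has slope at least $\alpha_h/b_i\ge1$.

Let $w_i(\nu)$ solve $\chi_i(s)=\nu$, with $w_i(\nu)=b_i$ when $\nu\ge\chi_i(b_i)$. This function is nondecreasing and 1-Lipschitz, and it can be evaluated by bisection. The minimizer is $w(\nu)$ for any $\nu$ with $\sum_iw_i(\nu)=1$. Since $z\le b$, such a $\nu$ lies between $\min_i\chi_i(z_i)$ and $\max_i\chi_i(z_i)$.

We have $f_i(z_i)=0$ and $b_i\ge1/d$. Every argument $p$ in the recursion has norm at most $2\sum_\ell\|E_\ell\|$. The interval for $\nu$ therefore has length polynomial in $d$, $W$, $h$ and $\gamma$.

Fix a tolerance $\eta>0$. Bisect on $\nu$, evaluating each $w_i(\nu)$ to accuracy $\eta/d$. Stop when the computed sum is within $2\eta$ of 1. Until then every comparison is correct, and the rule triggers by the time the interval has length $\eta/d$.

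At termination the exact sum is within $3\eta$ of 1. By monotonicity, the computed vector is within $4\eta$ of the minimizer in $\ell_1$. Since $\|\Sigma^{-1}\|\le\sqrt d$, the choice $\eta=\zeta Q^{-h}/(8\sqrt d)$ gives the required accuracy. As $\log(1/\eta)=\widetilde O(1)$, the total time is $\widetilde O(d)$. ∎
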